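\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\rk}{rank}
\allowdisplaybreaks

\begin{document}
\title{Coset Alignment and a Larger Achievable Rate Region for the Discrete Memoryless Interference Channel with State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a new single-letter inner bound for the two-user discrete memoryless interference channel whose i.i.d.\ state is known non-causally to both transmitters. Besides public and private sub-messages, each user sends a protected sub-message, which the other user leaves intact by confining its interference to one coset of a linear code. The bound contains the region of Kolte, \"Ozg\"ur and Permuter. It also contains the regions of Zhang, Jiang and Cui, after a correction that we show to be necessary. It is the capacity region of additive deterministic channels over a finite field with state-dependent linear cross links, provided that a subspace condition holds. For a family of binary channels with parameter $\epsilon$, it attains the sum capacity $2\epsilon$. On these channels the earlier regions, applied to blocks of $N$ letters, fall short for every $N$, and give at most $(1+o(1))\epsilon$ as $N\epsilon\to0$. This factor of two is the largest possible for deterministic channels.
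\end{abstract}

\section{Introduction}\label{sec_intro}
In the interference channel (IC), two senders use one medium to reach two different receivers. The standard inner bound, due to Han and Kobayashi~\cite{hk,cmg}, divides each message into a public part, which the other receiver may decode, and a private part, which it treats as noise. El Gamal and Costa~\cite{egc} proved this optimal for a class of deterministic channels. Nair, Xia and Yazdanpanah~\cite{nxy} showed that in general the bound can be enlarged by applying it to blocks of letters. A new scheme should therefore be compared with the multi-letter versions of the old ones as well.

Coding with a state known in advance to the sender goes back to Kuznetsov and Tsybakov~\cite{kt} and to Gel'fand and Pinsker~\cite{gp}. Zhang, Jiang and Cui~\cite{zjc,zjc2} combined Gel'fand-Pinsker binning with rate splitting for the discrete memoryless (DM) IC in which both transmitters know the state. Duan, Liang and Shamai~\cite{dls} and Sun \emph{et al.}~\cite{sdls} used schemes of this kind to obtain capacity results for Gaussian channels. For the Z-IC with the state known to the interfering transmitter, Kolte, \"Ozg\"ur and Permuter~\cite{kop} added a codeword meant only for the unintended receiver, and found the capacity region in the injective deterministic case. That codeword is selected as in Marton coding~\cite{marton}; see also~\cite{nec}. In all of these schemes, a receiver that makes use of the interference looks for separate codewords of the two users.

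We add a third kind of sub-message. Receiver 1 reads it from the syndrome of a sum $A_1^n+B_2^n$, where transmitter 1 controls $A_1^n$ and transmitter 2 controls $B_2^n$. Transmitter 2 keeps the syndrome of $B_2^n$ at a value that does not depend on its message, so transmitter 1 can compensate for it. Neither summand has to be decoded. We call this \emph{coset alignment}, and prove three results about it.
\begin{itemize}
\item Theorem~\ref{thm_inner} is an inner bound for every DM IC with an i.i.d.\ state known non-causally to both transmitters. It contains the region of~\cite{kop} and the corrected regions of~\cite{zjc}. As printed, the latter can exceed the capacity region (Remark~\ref{rem_error}).
\item Theorem~\ref{thm_cap} shows that the bound is tight for finite-field additive deterministic channels with state-dependent linear cross links, under a subspace condition. The condition holds if each receiver either knows the subspace occupied by its interference or has a desired signal that varies only along that subspace. Giving the whole state to the receivers then brings no gain.
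\item Theorem~\ref{thm_gap} gives binary channels on which Theorem~\ref{thm_inner} achieves the sum capacity and no finite-letter version of the regions of~\cite{zjc,kop} does. For each fixed number of letters, the ratio of the sum rates approaches two within this family.
\end{itemize}

Several ingredients are borrowed. Decoding a sum with a linear code is due to K\"orner and Marton~\cite{km}; see also~\cite{ng}. The closest uses of this idea are those of Philosof and Zamir~\cite{pz} and of Padakandla and Pradhan~\cite{pp}, for a single receiver whose transmitters know different states. Here the state is common, and each input must satisfy parity checks of two receivers at once. The split into private and protected parts in Theorem~\ref{thm_cap} was suggested by the reciprocity of linear networks~\cite{rpv}. A description of the state sent jointly by two encoders appears in~\cite{ls}, and our error analysis follows the random binning method of Yassaee, Aref and Gohari~\cite{yag}.

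Section~\ref{sec_model} sets up the model and recalls the region of~\cite{zjc}. Sections~\ref{sec_inner}, \ref{sec_cap} and~\ref{sec_gap} prove the three theorems in turn, and Section~\ref{sec_con} concludes.

\section{Channel Model}\label{sec_model}
\subsection{Notations}
All alphabets are finite and logarithms are to base 2. The indices $j,k$ always satisfy $\{j,k\}=\{1,2\}$. We write $x^+=\max\{x,0\}$ and $\E[\Phi;\mathcal E]=\E[\Phi\,1_{\mathcal E}]$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\mathrm{unif}$ is a uniform distribution. Given a finite field $\F$ and a block length $n$, a map \emph{of rate $r$} takes values in $\F^{n(r)}$, where $n(r)=\lfloor nr/\log|\F|\rfloor$.

\subsection{Discrete Memoryless Case}
The channel is memoryless with law $p(y_1,y_2|x_1,x_2,s)$, and the state sequence $S^n$ is i.i.d.\ with law $p(s)$. The message $M_j$ is uniform on a set of size $\lceil2^{nR_j}\rceil$, and $M_1,M_2,S^n$ are independent. Encoder $j$ maps $(M_j,S^n)$ to $X_j^n$. Decoder $j$ maps $Y_j^n$ to an estimate $\hat M_j$.

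\begin{Definition}
The capacity region is the closure of the set of pairs $(R_1,R_2)$ for which some sequence of codes has $\Pr\{(\hat M_1,\hat M_2)\ne(M_1,M_2)\}\to0$. Its points are called achievable.
\end{Definition}

\subsection{The Region of Zhang, Jiang and Cui}
Fix a distribution $p(s)p(q)\prod_jp(u_j,v_j,x_j|s,q)$, and split $R_j=R_j^c+R_j^p$ into non-negative public and private rates. The two users are conditionally independent given $(S,Q)$, so the inequalities of~\cite[Theorem~2]{zjc} can be written as
\begin{align}
R_j^p&\le H(V_j|U_j,S,Q)-H(V_j|U_j,U_k,Y_j,Q)+I(U_1;U_2|Q),\label{z1}\\
R_j&\le H(U_j,V_j|S,Q)-H(U_j,V_j|U_k,Y_j,Q),\label{z2}\\
R_j^p+R_k^c&\le H(V_j,U_k|U_j,S,Q)-H(V_j,U_k|U_j,Y_j,Q),\label{z3}\\
R_j+R_k^c&\le H(U_j,V_j,U_k|S,Q)-H(U_j,V_j,U_k|Y_j,Q).\label{z4}
\end{align}
Let $\mathcal R_{\rm ZJC}^{+}$ be the closure of the union of the resulting sets of pairs $(R_1,R_2)$. It contains the region of~\cite[Theorem~1]{zjc}, which has further inequalities and fewer distributions. The \emph{corrected} region $\mathcal R_{\rm ZJC}$ is defined in the same way, with $I(U_1;U_2|Q)$ deleted from~\eqref{z1}.

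\begin{Remark}\label{rem_error}
A correction is needed. Let $S$ be a uniform bit, let the inputs be binary, and let $Y_1=Y_2=(X_1\oplus X_2,S)$. Either receiver can decode both messages, so $R_1+R_2\le1$. Now take $X_1,X_2,S$ independent and uniform, $U_j=(X_j,S)$, and $Q,V_1,V_2$ constant. Every right-hand side in Theorems~1 and~2 of~\cite{zjc} equals 1, so both theorems admit $R_1^p=R_2^p=1$ and $R_1^c=R_2^c=0$. The extra term comes from the bounds on the events $\xi_{31}$ and $\xi'_{31}$ there. These treat the two transmitted public codewords as independent, although both were selected to match the same state sequence.
\end{Remark}

\section{An Achievable Rate Region for the DM Interference Channel with State Information}\label{sec_inner}
\subsection{Encoding with Coset Alignment}
Let $\mathbb A_1,\mathbb A_2$ be finite vector spaces over a finite field $\F$. Fix a distribution
\begin{equation}\label{pmf}
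p(s)\,p(q|s)\prod_{j=1}^2p(u_j,v_j,w_j,a_j,b_j,x_j|s,q)\;p(y_1,y_2|x_1,x_2,s),
\end{equation}
where $A_j\in\mathbb A_j$ and $B_j\in\mathbb A_k$, and put $Z_j=A_j+B_k$. The public, private and protected sub-messages of user $j$ are carried by $U_j$, $V_j$ and $Z_j$. The variable $W_j$ carries no message and serves receiver $k$. The common variable $Q$ may depend on the state. Write
\begin{gather*}
T_{j0}=\emptyset,\qquad T_{j1}=U_j,\qquad T_{j2}=(U_j,V_j),\qquad T_{j3}=(U_j,V_j,A_j),\\
F_{k0}=\emptyset,\qquad F_{k1}=U_k,\qquad F_{k2}=(U_k,W_k),\qquad D_j=(U_j,V_j,Z_j,U_k,W_k).
\end{gather*}

User $j$ has binning rates $\rho_{j1},\dots,\rho_{j4}\ge0$ and message rates $0\le R_{ji}\le\rho_{ji}$ for $i=1,2,3$. Its redundancies are $r_{ji}=\rho_{ji}-R_{ji}$ for $i\le3$ and $r_{j4}=\rho_{j4}$. Put
\[
t_{k0}=r_{k1}+r_{k4},\qquad t_{k1}=r_{k4},\qquad t_{k2}=0.
\]
For a tuple $T$ of variables of user $j$, define
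\begin{equation}\label{hdef}
h_j(T)=H(T|S,Q)-\min\{\rho_{k3},H(B_j|S,Q)\}+\min\{\rho_{k3},H(B_j|T,S,Q)\}.
\end{equation}
This measures the freedom left in $T^n$ once a syndrome of $B_j^n$ of rate $\rho_{k3}$ has been fixed.

\begin{Theorem}\label{thm_inner}
Fix a distribution~\eqref{pmf} and rates as above. Suppose that for $j\in\{1,2\}$, $\ell\in\{1,2,3\}$ and $m\in\{0,1,2\}$,
\begin{align}
\sum_{i=1}^{\ell}\rho_{ji}&\le h_j(T_{j\ell}),\label{e1}\\
\rho_{j4}+\sum_{i=1}^{\ell}\rho_{ji}&\le h_j(T_{j\ell},W_j),\label{e2}\\
t_{km}+\sum_{i=\ell}^{3}r_{ji}&\ge H(D_j|T_{j,\ell-1},F_{km},Y_j,Q)&&\text{if }\sum_{i=\ell}^3R_{ji}>0,\label{d1}\\
H(Q|S)+t_{k0}+\sum_{i=1}^{3}r_{ji}&\ge H(D_j,Q|Y_j)&&\text{if }\sum_{i=1}^3R_{ji}>0.\label{d2}
\end{align}
Then the pair given by $R_j=R_{j1}+R_{j2}+R_{j3}$ is achievable.
\end{Theorem}

The proof uses two lemmas. The first accounts for~\eqref{hdef}.

\begin{Lemma}\label{lem_syn}
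Let $(G^n,T^n,B^n)$ be i.i.d.\ copies of $(G,T,B)$, where $B$ lies in a vector space over $\F$. Let $\Gamma$ be an independent, uniformly chosen linear map of rate $r$, and let $\sigma=\Gamma B^n$. For every $\delta>0$, with probability tending to one,
\[
-\tfrac1n\log P(T^n|G^n,\sigma,\Gamma)\ge H(T|G)-\min\{r,H(B|G)\}+\min\{r,H(B|T,G)\}-\delta.
\]
\end{Lemma}
\begin{proof}
By Bayes' rule,
\[
P(T^n|G^n,\sigma,\Gamma)=P(T^n|G^n)\,\frac{P(\sigma|T^n,G^n,\Gamma)}{P(\sigma|G^n,\Gamma)}.
\]
Let $\eta=\delta/5$. Each of the following estimates holds with probability tending to one.

The law of large numbers gives $P(T^n|G^n)\le2^{-n(H(T|G)-\eta)}$. It also shows that the denominator is at least $P(B^n|G^n)\ge2^{-n(H(B|G)+\eta)}$. Since $\sigma$ takes at most $2^{nr}$ values, the denominator is at least $2^{-n(r+\eta)}$ as well.

For the numerator, call $b^n$ \emph{light} if $P(b^n|T^n,G^n)\le2^{-n(H(B|T,G)-\eta)}$. Let $\Lambda$ be the sum of $P(b^n|T^n,G^n)$ over the light $b^n$ with $\Gamma b^n=\sigma$. The ratio of $\Lambda$ to the numerator is the conditional probability that $B^n$ is light, given $(T^n,G^n,\sigma,\Gamma)$. Its mean tends to one, so the numerator is at most $2\Lambda$. Each $b^n\ne B^n$ satisfies $\Gamma b^n=\Gamma B^n$ with probability $|\F|^{-n(r)}$. Markov's inequality therefore gives
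\[
\Lambda\le2^{n\eta}\big(2^{-n(H(B|T,G)-\eta)}+|\F|2^{-nr}\big).
\]
Combining the estimates proves the lemma.
\end{proof}

The second is a multi-source form of the leftover hash lemma~\cite{ill,yag}.

\begin{Lemma}\label{lem_hash}
Let $f_1,\dots,f_m$ be random maps, independent of each other and of $(G,\Xi_1,\dots,\Xi_m)$. Suppose that the values of $f_i$ are uniform on a set of size $d_i$ and pairwise independent. For $I\subseteq\{1,\dots,m\}$, let $\Xi_I=(\Xi_i)_{i\in I}$ and $d_I=\prod_{i\in I}d_i$. If, with probability at least $1-\xi$, we have $P(\Xi_I|G)\le\xi/d_I$ for all $I\ne\emptyset$, then
\[
\E\big\|P_{G,f_1(\Xi_1),\dots,f_m(\Xi_m)}-P_G\times\mathrm{unif}\big\|\le2\xi+\sqrt{2^m\xi},
\]
where the expectation is over the maps.
\end{Lemma}
\begin{proof}
Let $d=d_1\cdots d_m$. Fix $G=g$, and let $\Omega$ be the set of values $x=(x_1,\dots,x_m)$ that satisfy all the assumed inequalities. For a value $c$ of the outputs, put
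\[
\mu(c)=\sum_{x\in\Omega}P(x|g)\,1\{f_i(x_i)=c_i\text{ for all }i\}.
\]
Its mean is $P(\Omega|g)/d$. Pairs $x,x'$ that differ in every coordinate contribute nothing to its variance. Pairs that agree exactly on $I\ne\emptyset$ contribute at most
\[
\sum_{x\in\Omega}P(x|g)P(x_I|g)\,d_I/d^2\le\xi/d^2.
\]
Hence $\sum_c\E|\mu(c)-\E\mu(c)|\le\sqrt{2^m\xi}$. Restoring the omitted mass adds at most $2P(\Omega^c|g)$. Now average over $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_inner}]
Take $\delta>0$ such that $8\delta$ is smaller than every positive $R_{ji}$. Set
\[
\rho_0'=(H(Q|S)-\delta)^+,\qquad\rho'_{ji}=(\rho_{ji}-\delta)^+,\qquad R'_{ji}=(R_{ji}-8\delta)^+.
\]

\emph{Codebook generation:} Choose independent, uniformly random functions
\[
f_0(q^n),\quad f_{j1}(q^n,u_j^n),\quad f_{j2}(q^n,u_j^n,v_j^n),\quad g_j(q^n,u_j^n,v_j^n),\quad f_{j4}(q^n,u_j^n,w_j^n)
\]
of rates $\rho_0',\rho'_{j1},\rho'_{j2},\rho'_{j3},\rho'_{j4}$, respectively. Independently choose uniformly random linear maps $\Gamma_j$ on $\mathbb A_j^n$ of rate $\rho'_{j3}$, and put
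\[
f_{j3}(q^n,u_j^n,v_j^n,a^n)=\Gamma_ja^n+g_j(q^n,u_j^n,v_j^n).
\]
The values of $f_{j3}$ are uniform and pairwise independent.

Given these maps, let $P$ be the law of $n$ i.i.d.\ copies of~\eqref{pmf} together with the following indices. Let $C_0=f_0(Q^n)$ and $\sigma_j=\Gamma_kB_j^n$. Let $\tilde C_j$ list the values of $f_{j1},\dots,f_{j4}$ at the sequences of user $j$, with $A_j^n$ as the last argument of $f_{j3}$. Let $C_j=(C_{j1},\dots,C_{j4})$ be $\tilde C_j$ with $\sigma_k$ added to its third component. By linearity,
\begin{equation}\label{align}
C_{j3}=f_{j3}(Q^n,U_j^n,V_j^n,Z_j^n).
\end{equation}
The first $n(R'_{ji})$ symbols of $C_{ji}$, for $i=1,2,3$, form the message $M_j$. All remaining symbols of $C_0,C_1,C_2$ are \emph{check symbols}, denoted collectively by $K$.

\emph{Encoding:} We first describe a randomized code. The check symbols are uniform, independent of the messages and the state, and known to all terminals. Using shared randomness, the transmitters draw $Q^n$ from $P(q^n|S^n,C_0)$. They then draw $\sigma_1$ and $\sigma_2$ independently from $P(\sigma_j|S^n,Q^n)$. No message is involved so far.

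Transmitter $j$ forms $C_j$ from $M_j$ and $K$, and subtracts $\sigma_k$ from the third component to get $\tilde C_j$. It draws all of its sequences, including $X_j^n$, from their conditional law under $P$ given $(S^n,Q^n,\sigma_j,\tilde C_j)$. Conditional laws on null events are defined arbitrarily. Let $\hat P$ be the joint law that results.

\emph{Decoding:} Decoder $j$ looks for a tuple $(q^n,u_j^n,v_j^n,z_j^n,u_k^n,w_k^n)$ that is jointly typical with $Y_j^n$ and whose values under $f_0,f_{j1},f_{j2},f_{j3},f_{k1},f_{k4}$ agree with the check symbols. Here $f_{j3}$ is evaluated at $z_j^n$. It outputs the message symbols of user $j$ computed from any such tuple. The typicality parameter is so small that, with some components given, the number of typical completions is at most $2^{n(H+\delta)}$, where $H$ is the corresponding conditional entropy.

\emph{Analysis of probability of error:} We first show that $\E\|P-\hat P\|\to0$. Apply Lemma~\ref{lem_hash} to those of $f_{j1},\dots,f_{j4}$ that have positive rate, with $G=(S^n,Q^n,\sigma_j,\Gamma_k)$. These maps do not involve $\Gamma_k$, so they are independent of $G$ and of their arguments.

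Let $I$ be a nonempty set of their indices, and let $\ell$ be the largest element of $(I\cup\{1\})\setminus\{4\}$. Given $Q^n$, the arguments indexed by $I$ amount to $T^n$, where $T=(T_{j\ell},W_j)$ if $4\in I$ and $T=T_{j\ell}$ otherwise. By~\eqref{e1} and~\eqref{e2},
\[
\sum_{i\in I}\rho'_{ji}\le h_j(T)-\delta.
\]
The expression~\eqref{hdef} is non-increasing in $\rho_{k3}$, and $\rho'_{k3}\le\rho_{k3}$. Hence Lemma~\ref{lem_syn} gives $P(T^n|G)\le2^{-n(h_j(T)-\delta/2)}$ with probability tending to one. Lemma~\ref{lem_hash} now yields
\begin{equation}\label{tv1}
\E\big\|P_{S^n,Q^n,\sigma_j,\tilde C_j}-P_{S^n,Q^n,\sigma_j}\times\mathrm{unif}\big\|\to0.
\end{equation}
The same lemma and the law of large numbers give
\begin{equation}\label{tv0}
\E\big\|P_{S^n,C_0}-P_{S^n}\times\mathrm{unif}\big\|\to0.
\end{equation}

Under $P$, the sequences of the two users are independent given $(S^n,Q^n)$. Under $\hat P$, the pair $(\tilde C_1,\tilde C_2)$ is uniform and independent of $(S^n,C_0,Q^n,\sigma_1,\sigma_2)$. Thus the two laws have the same factorization, and differ only in the law of $(S^n,C_0)$ and in the conditional laws of $(\sigma_j,\tilde C_j)$ given $(S^n,Q^n)$. By~\eqref{tv1}, \eqref{tv0} and the triangle inequality, $\E\|P-\hat P\|\to0$.

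It therefore suffices to bound the error probability under $P$. The true tuple is typical with probability tending to one, and it passes every check by~\eqref{align}. If $R_j=0$, decoder $j$ cannot err. Otherwise, a candidate that gives a wrong message is of one of two kinds.
\begin{enumerate}
\item Its $q^n$ is wrong. Then it differs from the true tuple in the arguments of all six maps used by the decoder. This case corresponds to~\eqref{d2}.
\item Its $q^n$ is right, and the first wrong entry of $(u_j^n,v_j^n,z_j^n)$ is the $\ell$th, where $\sum_{i\ge\ell}R_{ji}>0$. Let $m$ be the number of initial entries of $(u_k^n,w_k^n)$ that are right. The arguments of $f_{j\ell},\dots,f_{j3}$ are then wrong. So is that of $f_{k4}$ if $m\le1$, and that of $f_{k1}$ if $m=0$. This case corresponds to~\eqref{d1}.
\end{enumerate}
In each case there are at most $2^{n(H+\delta)}$ typical candidates, where $H$ is the right-hand side of the corresponding inequality. The left-hand side is a sum of at most six redundancies, counting $H(Q|S)$ as one. Passing to the primed rates lowers each by at most $\delta$. It raises at least one by $7\delta$, namely one with $R_{ji}>0$. The relevant check symbols thus have total rate at least $H+2\delta$.

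The maps are independent of each other and of the i.i.d.\ sequences. A given candidate therefore passes with probability $O(2^{-n(H+2\delta)})$, and the union bound gives $O(2^{-n\delta})$.

The error probability of the randomized code thus tends to zero. The maps, $K$, and the seeds used for sampling are independent of the messages and the state. Fixing them at suitable values gives a deterministic code that is no worse. Finally, let $\delta\to0$.
\end{proof}

\subsection{Comparison with Earlier Regions}
Let $\mathcal R$ be the closure of the set of pairs given by Theorem~\ref{thm_inner}. Let $\mathcal R_0\subseteq\mathcal R$ be the closure of the set of those obtained with $A_j=B_j=0$ for both users, that is, without coset alignment.

\begin{Proposition}\label{prop_contain}
The region $\mathcal R_0$ contains $\mathcal R_{\rm ZJC}$. For a Z-IC it also contains the region of~\cite[Theorem~2]{kop}.
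\end{Proposition}
\begin{proof}
In both cases $Q$ is independent of $S$, so~\eqref{d2} follows from~\eqref{d1} with $(\ell,m)=(1,0)$. Variables not mentioned below are constant, and rates not mentioned are zero.

For $\mathcal R_{\rm ZJC}$, take
\[
\rho_{j1}=H(U_j|S,Q),\quad\rho_{j2}=H(V_j|U_j,S,Q),\quad R_{j1}=\min\{R_j^c,\rho_{j1}\},\quad R_{j2}=R_j-R_{j1}.
\]
Then~\eqref{e1} and~\eqref{e2} are equalities. For $\ell=1$, \eqref{d1} follows from~\eqref{z2} and~\eqref{z4}. For $\ell=2$, it follows from the corrected~\eqref{z1} and from~\eqref{z3} if $R_{j1}=R_j^c$. If instead $R_{j1}<R_j^c$, then $r_{j1}=0$ and it follows from the case $\ell=1$. In particular $r_{j2}\ge0$. Nothing is required for $\ell=3$.

In our notation, the region of~\cite{kop} uses a distribution $p(q)p(v_1,w_1,x_1|s,q)p(x_2|q)$. With $\rho_{12}=R_1+H(V_1|Y_1,Q)$, its four inequalities are
\begin{gather*}
\rho_{12}<H(V_1|S,Q),\qquad R_2<H(X_2|Q)-H(X_2|W_1,Y_2,Q),\\
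R_2<H(X_2|Q)-H(X_2,W_1|Y_2,Q)+\min\{H(W_1|S,Q),\,H(V_1,W_1|S,Q)-\rho_{12}\}.
\end{gather*}
Take $V_2=X_2$, $\rho_{22}=H(X_2|Q)$ and $R_{j2}=R_j$, and let $\rho_{14}$ be the last minimum. Then \eqref{e1}--\eqref{d1} hold.
\end{proof}

\section{The Capacity Region for a Class of Additive Channels}\label{sec_cap}
Let $X_j=(X_j',X_j'')$, where $X_j'$ lies in an arbitrary finite set and $X_j''$ is a vector over $\F$. An \emph{additive channel} is given by
\begin{equation}\label{additive}
A_j=\varphi_j(X_j',S)+\bG_{jj}(S)X_j'',\qquad B_j=\bG_{kj}(S)X_j'',\qquad Y_j=\big(A_j+B_k,\ \theta_j(S)\big).
\end{equation}
The functions $\varphi_j,\theta_j$ and the matrix-valued functions $\bG_{jj},\bG_{kj}$ are arbitrary. The side information $\theta_j(S)$ may be constant. Let $\mathbb I_j(s)$ be the column space of $\bG_{jk}(s)$, that is, the interference subspace at receiver $j$. Let $\bar A_j$ be the coset of $A_j$ modulo $\mathbb I_j(S)$.

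\begin{Definition}\label{def_sub}
The channel satisfies the \emph{subspace condition} if, for each $j$, there are subspaces $\mathbb L_j(\theta)$ with the following two properties for every $s$. First, $\mathbb I_j(s)\subseteq\mathbb L_j(\theta_j(s))$. Second, two values of $A_j$ that are possible in state $s$ are congruent modulo $\mathbb L_j(\theta_j(s))$ only if they are congruent modulo $\mathbb I_j(s)$.
\end{Definition}

The condition holds at receiver $j$ in each of the following cases.
\begin{itemize}
\item The subspace $\mathbb I_j(S)$ is determined by $\theta_j(S)$, for instance because it is constant. Take $\mathbb L_j=\mathbb I_j$.
\item In every state $s$, all possible values of $A_j$ are congruent modulo $\mathbb I_j(s)$. Take $\mathbb L_j$ to be the whole space. No side information is needed.
\end{itemize}

Given $p(x_j'|s)$, let $X_j''$ be uniform and independent of $(X_j',S)$, and set
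\[
\alpha_j=H(\bar A_j|S),\quad\beta_j=H(\bar A_j,B_j|S),\quad\gamma_j=H(A_j|S),\quad\kappa_j=H(A_j,B_j|S).
\]
Let $\mathcal C$ be the union, over $p(x_1'|s)p(x_2'|s)$, of the sets of non-negative pairs satisfying, for $j=1,2$,
\begin{equation}\label{cap}
\begin{aligned}
R_j&\le\gamma_j,\\
R_1+R_2&\le\min\{\alpha_1+\kappa_2,\ \alpha_2+\kappa_1,\ \beta_1+\beta_2\},\\
2R_j+R_k&\le\alpha_j+\kappa_j+\beta_k.
\end{aligned}
\end{equation}

\begin{Theorem}\label{thm_cap}
For an additive channel that satisfies the subspace condition, the capacity region is $\mathcal R=\mathcal C$. It does not change if both receivers are given $S^n$.
\end{Theorem}
\begin{proof}
\emph{An implicit description:} We claim that~\eqref{cap} holds if and only if there are $\lambda_1,\lambda_2\ge0$ with
\begin{equation}\label{implicit}
R_j\le\min\{\gamma_j,\ \alpha_j+\lambda_j,\ \beta_j+\lambda_j-\lambda_k,\ \kappa_j-\lambda_k\},\qquad j=1,2.
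\end{equation}
Assume $R_j\le\gamma_j$ for both $j$, and put $l_j=(R_j-\alpha_j)^+$ and $u_j=\kappa_k-R_k$. Then~\eqref{implicit} asks for $\lambda_j\in[l_j,u_j]$ with $R_1-\beta_1\le\lambda_1-\lambda_2\le\beta_2-R_2$. This is possible exactly when, for both $j$,
\[
l_j\le u_j,\qquad R_1+R_2\le\beta_1+\beta_2,\qquad R_j-\beta_j\le u_j-l_k.
\]
Since $\gamma_j\le\kappa_j$ and $\alpha_j\le\beta_j$, these conditions reduce to~\eqref{cap}.

\emph{Achievability:} Assume~\eqref{implicit}. In Theorem~\ref{thm_inner}, take $A_j,B_j$ from~\eqref{additive}, let $Q,U_j,W_j$ be constant, and let
\[
V_j=\big(\theta_j(S),\ A_j\bmod\mathbb L_j(\theta_j(S))\big).
\]
By the subspace condition, $V_j$ is a function of $Y_j$, and given $S$ it is equivalent to $\bar A_j$. Thus $D_j$ is a function of $Y_j$, and~\eqref{d1} and~\eqref{d2} hold with zero redundancies. Choose
\[
\rho_{j3}=R_{j3}=\min\{R_j,\lambda_j\},\qquad\rho_{j2}=R_{j2}=(R_j-\lambda_j)^+,\qquad\rho_{j1}=\rho_{j4}=0.
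\]
From~\eqref{hdef} we have $h_j(T)\ge H(T|B_j,S)\ge0$ and
\[
h_j(T)\ge\min\{H(T|S),\ H(T,B_j|S)-\rho_{k3}\}.
\]
As $\rho_{k3}\le\lambda_k$, it follows that
\[
h_j(T_{j2})\ge\big(\min\{\alpha_j,\beta_j-\lambda_k\}\big)^+\ge\rho_{j2},\qquad h_j(T_{j3})\ge\min\{\gamma_j,\kappa_j-\lambda_k\}\ge R_j.
\]
So~\eqref{e1} and~\eqref{e2} hold, and $\mathcal C\subseteq\mathcal R$.

\emph{Converse:} We adapt the argument of~\cite{egc}. It does not use the subspace condition. Give $S^n$ to both receivers. Given $S^n$, the two inputs are independent. Let $\iota_j=\E\log|\mathbb I_j(S)|$, and define
\[
\lambda_j=\iota_j-\tfrac1nH(B_k^n|S^n)\in[0,\iota_j].
\]
Fano's inequality gives $nR_j\le J_j+o(n)$, where $J_j=I(X_j^n;Z_j^n|S^n)$. Since $Z_j$ lies in the coset $\bar A_j$, we have $H(Z_j^n|\bar A_j^n,S^n)\le n\iota_j$. Hence
\begin{align*}
J_j&\le H(A_j^n|S^n),\\
J_j&=H(Z_j^n|S^n)-H(B_k^n|S^n)\le H(\bar A_j^n|S^n)+n\lambda_j,\\
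J_j&\le H(Z_j^n,B_j^n|S^n)-H(B_k^n|S^n)\le H(\bar A_j^n|B_j^n,S^n)+n(\iota_k-\lambda_k+\lambda_j),\\
J_j&\le H(A_j^n,B_j^n|S^n)=H(A_j^n|B_j^n,S^n)+n(\iota_k-\lambda_k).
\end{align*}
The last entropy in each line is at most the sum of its single-letter versions. The four single-letter entropies $H(A_j|S)$, $H(\bar A_j|S)$, $H(\bar A_j|B_j,S)$ and $H(A_j|B_j,S)$ are concave in $p(x_j|s)$. They are also unchanged when a fixed vector is added to $X_j''$.

We may therefore average the input law over time and over all such translations. This makes $X_j''$ uniform and independent of $(X_j',S)$, so that $H(B_j|S)=\iota_k$. The four entropies become $\gamma_j$, $\alpha_j$, $\beta_j-\iota_k$ and $\kappa_j-\iota_k$. This gives~\eqref{implicit} up to $o(1)$. The distributions and the $\lambda_j$ range over compact sets, so passing to a convergent subsequence completes the proof.
\end{proof}

\begin{Remark}
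If $X_1'$ and $X_2'$ are absent, the channel is linear with an arbitrary additive state, and $\mathcal C$ is a single polygon. In units of $\log|\F|$,
\begin{align*}
\gamma_j&=\E\rk\bG_{jj},&\alpha_j&=\E\rk\begin{bmatrix}\bG_{jj}&\bG_{jk}\end{bmatrix}-\E\rk\bG_{jk},\\
\kappa_j&=\E\rk\begin{bmatrix}\bG_{jj}\\\bG_{kj}\end{bmatrix},&\beta_j&=\E\rk\begin{bmatrix}\bG_{jj}&\bG_{jk}\\\bG_{kj}&0\end{bmatrix}-\E\rk\bG_{jk}.
\end{align*}
For a constant state this is the known region~\cite{egc,bt}. Theorem~\ref{thm_cap} shows that, under the subspace condition, it can be reached by receivers that do not know the matrices.
\end{Remark}

With additive noise and without the subspace condition, we obtain the following approximation.

\begin{Corollary}
Replace the outputs in~\eqref{additive} by $Y_j=A_j+B_k+\Psi_j$, where the noise $(\Psi_1,\Psi_2)$ is independent of the state and the inputs. Let $\omega_j=H(\Psi_j)+H(\mathbb I_j(S))$. Then the capacity region lies in $\mathcal C$, and it contains $((R_1-\omega_1)^+,(R_2-\omega_2)^+)$ for every $(R_1,R_2)\in\mathcal C$.
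\end{Corollary}
\begin{proof}
For the outer bound, give the receivers the state and the noise. For the inner bound, use the binning rates of the preceding proof with $V_j=(\mathbb I_j(S),\bar A_j)$, so that $H(D_j|Y_j)\le\omega_j$. Choose the message rates by $R_{j3}=(\rho_{j3}-\omega_j)^+$ and $R_{j2}+R_{j3}=(R_j-\omega_j)^+$. Every required instance of~\eqref{d1} and~\eqref{d2} then has left-hand side $\omega_j$.
\end{proof}

\section{Strict Improvement over the Earlier Regions}\label{sec_gap}
Fix $0<\epsilon<1/2$. The state is $S=(J,S')$, where $J$ equals $0,1,2$ with probabilities $1-2\epsilon,\epsilon,\epsilon$, and $S'$ is an independent uniform bit. The inputs and outputs are binary, and
\begin{equation}\label{example}
(Y_1,Y_2)=\begin{cases}(S',\ 0),&J=0,\\(S'\oplus X_1\oplus X_2,\ X_2),&J=1,\\(S'\oplus X_2,\ 0),&J=2.\end{cases}
\end{equation}
The \emph{$N$-letter version} of a region is obtained by treating $N$ channel uses as one letter and dividing the rates by $N$.

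\begin{Theorem}\label{thm_gap}
For the channel~\eqref{example}, the capacity region is $\mathcal R=[0,\epsilon]^2$. Let $\Sigma_N$ be the supremum of $R_1+R_2$ over the $N$-letter versions of $\mathcal R_{\rm ZJC}^{+}$ and $\mathcal R_0$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1/2)$ and every $N\ge1$, we have $\Sigma_N<2\epsilon$.
\item[(b)] There are absolute constants $c_0,\eta_0>0$ such that, whenever $\eta=2N\epsilon\le\eta_0$,
\[
\Sigma_N\le\epsilon\left(1+c_0\,\frac{\log\log(1/\eta)}{\log(1/\eta)}\right).
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
The channel is additive. Receiver 2 falls under the first case after Definition~\ref{def_sub}, and receiver 1 under the second. We have
\[
(\alpha_1,\beta_1,\gamma_1,\kappa_1)=(0,0,\epsilon,\epsilon),\qquad(\alpha_2,\beta_2,\gamma_2,\kappa_2)=(\epsilon,2\epsilon,\epsilon,2\epsilon),
\]
so Theorem~\ref{thm_cap} gives the square $[0,\epsilon]^2$.

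From now on $S,X_j,Y_j$ denote blocks of $N$ letters, $Y=Y_1$, and $\eta=2N\epsilon$. It suffices to bound the pairs obtained before taking closures. A pair from $\mathcal R_0$ with $R_1R_2=0$ is achievable and hence has sum at most $\epsilon$, so we disregard such pairs.

\emph{Step 1: Inequalities common to both regions.} We show that there are variables $Q,T,F$, with $(T,X_1)$ and $(F,X_2)$ conditionally independent given $(S,Q)$, such that
\begin{align}
NR_1&\le H(T|S,Q)-H(T|F,Y,Q),\label{o1}\\
NR_2&\le H(Y_2|S,Q),\label{o2}\\
N(R_1+R_2)&\le H(Q,T,F|S)-H(Q,T,F|Y)+H(Y_2|F,S,Q).\label{o3}
\end{align}
In this step, sub-message rates and binning rates are counted per block.

For $\mathcal R_{\rm ZJC}^{+}$, take $T=(U_1,V_1)$ and $F=U_2$. Then~\eqref{z2} with $j=1$ is~\eqref{o1}. For $j=2$, condition the subtracted entropies in~\eqref{z2} and~\eqref{z3} on $S$. This gives~\eqref{o2} and $R_2^p\le H(Y_2|F,S,Q)$. Adding the latter to~\eqref{z4} with $j=1$, and using $H(Q|S)=H(Q)\ge H(Q|Y)$, gives~\eqref{o3}.

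For $\mathcal R_0$, take $T=(U_1,V_1)$ and $F=(U_2,W_2)$. Here $h_j(\cdot)=H(\cdot|S,Q)$. Inequality~\eqref{e1} with $\ell=3$ and inequality~\eqref{d1} with $(\ell,m)=(1,2)$ give
\[
NR_j\le H(U_j,V_j|S,Q)-H(U_j,V_j|U_k,W_k,Y_j,Q),
\]
and~\eqref{o1} and~\eqref{o2} follow as before. From~\eqref{e1} and~\eqref{d2},
\[
NR_1+R_{21}\le H(Q,T|S)+\rho_{21}+\rho_{24}-H(Q,T,F|Y).
\]
Thus~\eqref{o3} follows once we show
\[
\rho_{21}+\rho_{24}+R_{22}+R_{23}\le H(F|S,Q)+H(Y_2|F,S,Q).
\]
If $R_{22}+R_{23}=0$, this follows from~\eqref{e2} with $\ell=1$. Otherwise, \eqref{e2} with $\ell=3$ and~\eqref{d1} with $(\ell,m)=(2,2)$ bound the left-hand side by
\[
H(F,V_2|S,Q)-H(V_2|U_2,U_1,W_1,Y_2,Q)\le H(F|S,Q)+I(V_2;Y_2|F,U_1,W_1,S,Q),
\]
which suffices.

\emph{Step 2: The auxiliaries reveal little about the state.} We have $H(Y|S)\le\eta$. Since $(Y,X_1,S)$ determines $Y_2$,
\[
H(Y|Q,T,F,S)\ge H(Y_2|X_1,Q,T,F,S)=H(Y_2|F,S,Q).
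\]
The difference of the first two terms on the right of~\eqref{o3} equals $I(Q,T,F;Y|S)-I(Q,T,F;S|Y)$. Therefore
\begin{equation}\label{delta}
\Delta:=I(Q,T,F;S|Y)\le N(2\epsilon-R_1-R_2)\le\eta.
\end{equation}

\emph{Step 3: The rate obtained without using $F$.} Let $\nu_i$ be the number of letters with $J=i$, and let $X_2^{(i)}$ be the symbols of $X_2$ at those letters. Then
\[
I(T;Y|S,Q)\le I(T,X_1;Y|S,Q)\le N\epsilon+H(X_2^{(2)}|S,Q)-H(X_2^{(1)},X_2^{(2)}|S,Q).
\]
Moreover, $H(Y_2|S,Q)=H(X_2^{(1)}|S,Q)$ and
\[
I(X_2^{(1)};X_2^{(2)}|S,Q)\le\E[\nu_1;\nu_2\ge1]=N\epsilon\big(1-(1-\epsilon)^{N-1}\big).
\]
With~\eqref{o2}, these give
\begin{equation}\label{tin}
I(T;Y|S,Q)+NR_2\le N\epsilon\big(2-(1-\epsilon)^{N-1}\big).
\end{equation}

\emph{Step 4: The gain from using $F$.} Let $\nu=\nu_1+\nu_2$ and $\mathcal E=\{\nu\ge1\}$, and put
\[
a=\Pr(\mathcal E)\le\eta,\qquad c=\E[2^\nu;\mathcal E]=(1+2\epsilon)^N-(1-2\epsilon)^N\ge a.
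\]
On $\mathcal E^c$ the output determines the state, say $S=s_0(Y)$. Let $\mu(t|y,q)=p(t|S=s_0(y),q)$, taken to be an arbitrary distribution if the conditioning event is null. Define
\[
\pi_1=\Pr(\mathcal E^c|F,Y,Q),\qquad\pi_2=\Pr(\mathcal E^c|T,F,Y,Q).
\]
Since $T$ and $F$ are independent given $(S,Q)$, Bayes' rule gives
\begin{equation}\label{bayes}
\pi_2\,p(T|F,Y,Q)=\pi_1\,\mu(T|Y,Q).
\end{equation}
Fix $\tau\in(0,1]$. Let $\mathcal E_1=\mathcal E\cap\{\pi_1<(1+\tau)\pi_2\}$, $\mathcal E_2=\mathcal E\setminus\mathcal E_1$, and $b=\Pr(\mathcal E_2)$. Set
\[
L=\log\frac{p(T|F,Y,Q)}{p(T|S,Q)},\qquad L_1=\log\frac{\mu(T|Y,Q)}{p(T|Y,S,Q)},\qquad L_2=\log\frac{p(T|Y,S,Q)}{p(T|S,Q)}.
\]
Then $NR_1\le\E L$ by~\eqref{o1}, and $\E L_2=I(T;Y|S,Q)$. Also $L_2=0$ on $\mathcal E^c$.

Summing over $t$ gives $\E[2^{L_1}|S]\le1$ and $\E[2^{-L_2}|S]\le1$. Given $S$, there are $2^\nu$ possible values of $Y$. With $y$ running over these values, conditional independence gives
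\[
\E[2^L|S]\le\sum_{q,f}p(q,f|S)\sum_y\sum_tp(t|f,y,q)\le2^\nu.
\]
Jensen's inequality, applied on each of the events below, now yields
\begin{align*}
\E[L;\mathcal E^c]&\le0,&\E[L;\mathcal E_2]&\le b\log\frac cb,\\
\E[L_1;\mathcal E_1]&\le(a-b)\log\frac a{a-b}\le b\log e,&\E[-L_2;\mathcal E_2]&\le b\log\frac ab.
\end{align*}
On $\mathcal E_1$ we have $L\le\log(1+\tau)+L_1+L_2$, by~\eqref{bayes}. Adding the contributions of the three events gives
\[
NR_1\le I(T;Y|S,Q)+\eta\log(1+\tau)+2b\log\frac{2c}b.
\]
Together with~\eqref{tin}, this shows that
\begin{equation}\label{master}
\frac{R_1+R_2}\epsilon\le2-(1-\epsilon)^{N-1}+2\log(1+\tau)+\frac{4b}\eta\log\frac{2c}b.
\end{equation}

\emph{Step 5: Proof of (a).} By~\eqref{delta}, $\Sigma_N\le2\epsilon$. Fix $\epsilon$ and $N$, and suppose that $R_1+R_2\to2\epsilon$ along some sequence of distributions. Then $\Delta\to0$. Let $\pi_0=\Pr(\mathcal E^c|Y)$, which is at least $((1-2\epsilon)/2)^N$.

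Writing $d(\cdot\|\cdot)$ for binary divergence, we have $\E\,d(\pi_i\|\pi_0)\le\Delta$ for $i=1,2$. By Pinsker's inequality, $\pi_1-\pi_0$ and $\pi_2-\pi_0$ tend to zero in probability. Hence $b\to0$ for every fixed $\tau$. In the limit, \eqref{master} gives $(1-\epsilon)^{N-1}\le2\log(1+\tau)$, which is false for small $\tau$.

\emph{Step 6: Proof of (b).} Given the sequence of $J$'s, the outputs at the letters with $J=0$ are independent uniform bits. Hence $H(Y|1_{\mathcal E})\ge N-\eta$, and so $I(Y;1_{\mathcal E})\le\eta$. With~\eqref{delta},
\[
\E\,d(1-\pi_2\|a)=I(Q,T,F,Y;1_{\mathcal E})\le2\eta.
\]
Take $\tau=\sqrt\eta$, with $\eta<1/(4e^2)$. On $\mathcal E_2$ we have $1-\pi_2\ge\tau/(1+\tau)\ge\tau/2$, and therefore
\[
b\le\E[1-\pi_2;\ 1-\pi_2\ge\tau/2].
\]
The divergence is non-negative and satisfies $d(x\|a)\ge x\log(x/(ea))$. Since $a\le\eta$, we obtain
\[
b\log\frac1{2e\sqrt\eta}\le2\eta.
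\]
Thus $b/\eta=O(1/\log(1/\eta))$. Finally, $c\le e^\eta-1+\eta\le3\eta$ and $(1-\epsilon)^{N-1}\ge1-\eta$, and $x\log(6/x)$ is increasing on $(0,1]$. Substituting into~\eqref{master} proves (b).
\end{proof}

\begin{Remark}
The optimal code for~\eqref{example} is easy to describe. Receiver 1 reads its message from about $n\epsilon$ parity checks. Transmitter 2 controls about $2n\epsilon$ bits. Half of them carry its own message, and it uses the other half to cancel its contribution to those checks. The receiver never needs to find the positions that were disturbed. Theorem~\ref{thm_gap} covers $\mathcal R_0$, so the variables $W_j$ and the state-dependent $Q$ cannot replace coset alignment.
\end{Remark}

\begin{Remark}
No deterministic channel has a larger gap. Let $Y_j=y_j(X_1,X_2,S)$, and let $\chi_j(s)$ be the largest number of values of $y_j$ that $x_j$ can produce in state $s$ with $x_k$ fixed. Giving $(M_k,S^n)$ to receiver $j$ shows that $R_j\le\E\log\chi_j(S)$.

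This rate, paired with $R_k=0$, lies in $\mathcal R_{\rm ZJC}$. To see this, let $X_k$ be a maximizing function of $S$, make $Y_j$ uniform on its possible values given $S$, set $V_j=Y_j$, and keep the other auxiliaries constant. Time sharing through $Q$ then shows that the capacity region is contained in $2\mathcal R_{\rm ZJC}$. By Theorem~\ref{thm_gap}(b), the constant 2 cannot be lowered.
\end{Remark}

\section{Conclusion}\label{sec_con}
Coset alignment enlarges the rate-splitting and binning regions of~\cite{zjc} (as corrected) and~\cite{kop} for the DM interference channel with non-causal state information at both transmitters. The new region is the capacity region of additive channels that satisfy the subspace condition, and its gain on binary channels can approach a factor of two. We have not bounded the auxiliary alphabets in Theorem~\ref{thm_inner}, nor found the exact capacity region of additive channels that violate the subspace condition.

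\end{document}
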